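# Sharp zones for adjusted confidence estimators when higher moments are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richter's adjusted one-sided confidence intervals for an expectation control two vanishing probabilities up to a factor $1+o(1)$: that of not covering the true value, and that of covering it under a modified local alternative. For Gaussian quantiles of order $o(n^{1/2-1/r})$, $r=4,5,\dots$, such an adjustment uses $r-1$ moments. We determine how large $r$ can be, for any confidence estimator, if only the central moments up to order $k\ge2$ are known and the laws obey a common, sufficiently large Linnik bound. If the known moments are those of a Gaussian law, both error bounds can be kept uniformly if and only if $r\le 4(k+1)/3$. If the second bound is required only for each fixed law, and the first one still uniformly, the condition is $r\le2k$. For known zero skewness and kurtosis, the exponent $3/10$ can thus be raised to $1/3$ and $3/8$, respectively, and no further. If the known moments are not Gaussian, both bounds can be kept, as inequalities, for every $r$.

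## 1 Introduction

When the error probabilities of a confidence statement tend to zero quickly with the sample size, Gaussian quantiles have to be corrected. The faster they tend to zero, the more moments enter the correction. Using Linnik's theorem [8], Richter [11] showed that a skewness adjustment controls the errors of both kinds for quantiles of order $o(n^{1/4})$, and that an additional kurtosis adjustment does so up to $o(n^{3/10})$. He treats these moments as known and names their estimation as a topic for further work. The present note asks how far any procedure at all can get with a given number of known moments.

Relative errors of bootstrap and empirical saddlepoint tail approximations are studied in [6, 12]. For estimators of Catoni's type [2], they are controlled in [1] up to order $n^{1/6}$. These results do not bound the power of competing procedures. Sharp moderate deviation lower bounds are known for parametric models [5]. Over moment classes, optimal error exponents are obtained in [7, 9]. Of these, [9] is closest in method, since it matches a monotone estimating function with a two-point lower bound. It compares worst cases over a class, at the level of exponents and leading constants. Here each law is compared, up to a factor $1+o(1)$ in probability, with the interval adjusted to its own cumulants. To the best of my knowledge, the resulting thresholds are new.

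Let $X_1,\dots,X_n$ be i.i.d. with law $P_\mu=P(\cdot-\mu)$, and let $X$ have law $P$. Fix $k\ge2$, $\rho\in(0,1]$ and $M<\infty$. The class $\mathcal P_k$ consists of all $P$ with expectation $0$, variance $1$, prescribed cumulants $\kappa_3,\dots,\kappa_k$, and
$$E\exp\{|X|^\rho\}\le M. \tag{1}$$
We write $\mathcal P_k^0$ if all prescribed cumulants vanish, which is no restriction for $k=2$. Condition (1) is Linnik's condition, but $\rho$ need not be tied to the zone as it is in [11].

Let $\alpha=\alpha(n)\to0$ and $\beta=\beta(n)\to0$, let $z_p$ be the standard Gaussian quantile of order $p$, and put
$$u=z_{1-\alpha}/\sqrt n,\qquad v=z_{1-\beta}/\sqrt n,\qquad t=u+v.$$
Throughout, $s\ge1$ is an integer, $r=s+3$, and
$$nt^r\to0,\quad\text{that is,}\quad \max\{z_{1-\alpha},z_{1-\beta}\}=o(n^{\gamma}),\quad \gamma=\tfrac12-\tfrac1r. \tag{2}$$
This is the Osipov-type condition in the form in which it enters the proofs of [11].

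For a cumulant generating function $K$, define $\lambda(w)$ and $q(w)$ by
$$\lambda K'(\lambda)-K(\lambda)=w^2/2,\qquad \operatorname{sign}\lambda=\operatorname{sign}w,\qquad q(w)=K'(\lambda(w)). \tag{3}$$
For $P\in\mathcal P_k$, read (3) as an identity of formal power series, and let $q_s$ be the part of $q$ of degree at most $s+1$. It involves the cumulants up to order $r-1$. With skewness $g_1=\kappa_3$ and kurtosis $g_2=\kappa_4$,
$$q_2(w)=w+\frac{g_1}{6}w^2+\frac{3g_2-4g_1^2}{72}w^3 .$$
The adjusted interval of kind $s$ is $[\bar X_n-q_s(u),\infty)$, and the modified local alternative is $\mu+\delta_s(P)$, where
$$\delta_s(P)=q_s(u)-q_s(-v).$$
For $s=1,2$ these are the objects $ACI^u(s)$ and $\mu_{1,n}(s)$ of [11].

A *confidence estimator* $I$ is any random set, possibly randomized, that may depend on the sample, on $\alpha,\beta,s$ and on the class, but not otherwise on $P$. Its error ratios are
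$$e_1(P)=\frac{P_\mu(\mu\notin I)}{\alpha},\qquad e_2(P)=\frac{P_{\mu+\delta_s(P)}(\mu\in I)}{\beta}.$$
Our intervals are shift equivariant and our lower bounds hold at every $\mu$, so $\mu$ is suppressed. Theorems 1 and 2 of [11] say that both ratios tend to one for the adjusted intervals, which require $k=r-1$. Our aim is to find the largest $r$ for which some estimator keeps both ratios asymptotically at most one.

## 2 Expectation estimation

### 2.1 Intervals based on adjusted observations

Let $A=\exp\sqrt{\ln n}$ and $[x]=\max\{-A,\min\{x,A\}\}$. For a polynomial $\eta$ and a number $c$, put $\psi(x)=x+\eta(x)$ and
$$I(\eta,c)=\Big\{\mu:\ \frac1n\sum_{i=1}^n\psi([X_i-\mu])\le c\Big\}.$$
For all choices made below and all large $n$, $\psi$ increases on $[-A,A]$ and $I(\eta,c)$ is an interval $[L,\infty)$.

Let $H_j$ be the monic Hermite polynomials for the standard Gaussian law, and set
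$$m=\Big\lfloor\frac{k+1}3\Big\rfloor,\qquad d_k=k+1+m=\Big\lfloor\frac{4(k+1)}3\Big\rfloor .$$
Define $\eta_k(x)=\sum_{j=k+1-m}^{k+m}b_jH_j(x-u)$ by the $2m$ linear equations
$$\frac{p(u)}u+\sum_jb_jp^{(j)}(w)=0,\qquad w\in\{u,-v\},\quad p(\lambda)=\lambda^{k+1},\dots,\lambda^{k+m}. \tag{4}$$

**Theorem 1.** *Let $k\ge2$. The system (4) has a unique solution. Under (2), the interval $I(\eta_k,u)$ satisfies, for a constant $C$,*
$$\sup_{P\in\mathcal P_k^0}|\ln e_i(P)|\le C\,nt^{d_k}+o(1),\qquad i=1,2 .$$
*In particular, both ratios tend to one uniformly if $r\le d_k$.*

For example, if $k=5$ and $\alpha=\beta$, then
$$\eta_5(x)=-\frac{u^3}{240}H_4(x-u)+\frac{u^5}{1440}H_6(x-u)-\frac{u^6}{5040}H_7(x-u).$$
This interval reaches $\gamma=3/8$ with five known moments, where the quantile adjustment needs seven.

### 2.2 A lower bound for all confidence estimators

The order $nt^{d_k}$ in Theorem 1 cannot be reduced. Below, $M_0(k)$ is a constant depending only on $k$, and $u\asymp v$ means that $u/v$ stays bounded away from $0$ and $\infty$.

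**Theorem 2.** *Let $k\ge2$, $M\ge M_0(k)$, $r>d_k$ and $u\asymp v$, and assume (2). There are $C>0$ and laws $P^{(n)},\tilde P^{(n)}\in\mathcal P_k^0$, supported in a fixed compact interval, such that every confidence estimator satisfies*
$$\max\{e_1(\tilde P^{(n)}),\,e_2(P^{(n)})\}\ge(1-o(1))\exp\{C\,nt^{d_k}\}.$$

**Corollary 1.** *Let $k\ge2$ and $M\ge M_0(k)$. Estimators with*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_k^0}e_i(P)\le1,\qquad i=1,2,$$
*exist for all sequences $\alpha,\beta$ satisfying (2) if and only if $k+1\ge\frac34r$.*

Thus about a quarter of the moments in an adjustment can always be dispensed with, and in general no more.

The restriction to $\mathcal P_k^0$ cannot be removed. Known non-Gaussian moments allow estimators of smaller asymptotic variance than $\bar X_n$; see [10], and [13] for a recent use. This familiar gain outweighs all higher order losses.

**Proposition 1.** *Suppose that not all prescribed cumulants vanish, and let $\kappa_j$, $3\le j\le k$, be the first nonzero one. Put $\eta=-t^{1/2}H_{j-1}/\kappa_j$ and $c=u+t^{1/2}(v-u)/2$. For every $s$, under (2), the interval $I(\eta,c)$ satisfies $\limsup_n\sup_{P\in\mathcal P_k}e_i(P)\le1$ for $i=1,2$.*

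## 3 Testing

Reject $H_0:\mu\le\mu_0$ if $\mu_0\notin I$. For the intervals above, the rejection probability increases with $\mu$. Hence the size of the test over the class is $\alpha\sup_Pe_1(P)$, and its error of the second kind at $\mu_0+\delta_s(P)$ is $\beta e_2(P)$. Theorem 2 applies to all tests, because its proof uses only the event $\{\mu_0\notin I\}$.

In testing it is customary to control the size uniformly, but to assess the power for one law $P$ at a time. The alternative law in Theorem 2 moves with $n$, and this weaker requirement has a threshold of its own.

**Theorem 3.** *Let $k\ge2$ and assume (2).*

*(a) If $r\le2k$, there is a shift equivariant interval $[L,\infty)$ such that $e_1\to1$ uniformly on $\mathcal P_k^0$ and $\limsup_ne_2(P)\le1$ for every $P\in\mathcal P_k^0$.*

*(b) Let $r>2k$, $M\ge M_0(k)$ and $u\asymp v$. There are $C>0$, a law $P\in\mathcal P_k^0$ not depending on $n$, and laws $\tilde P^{(n)}\in\mathcal P_k^0$, all supported in a fixed compact interval, such that every confidence estimator satisfies*
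$$\max\{e_1(\tilde P^{(n)}),\,e_2(P)\}\ge(1-o(1))\exp\{C\,nt^{2k}\}.$$

In case (b), if $nt^{2k}\to\infty$, every sequence of tests of size $O(\alpha)$ has $e_2(P)\to\infty$.

All our impossibility statements concern procedures whose error of the first kind is controlled uniformly over the class. Nothing is claimed against procedures whose level is valid only law by law.

## 4 Application to skewness and kurtosis

In each of Theorems 1 and 2 of [11], the highest moment can be estimated, whatever the values of the lower ones. Put
$$I_1=I\Big(-\frac{u^2x^3}{6},\ u\Big),\qquad I_2=I\Big(-\frac{u^3(x^4-3)}{24},\ u+\frac{g_1u^2}6-\frac{g_1^2u^3}{18}\Big).$$

**Proposition 2.** *Let $s\in\{1,2\}$ and assume (2). Both error ratios of $I_s$ tend to one uniformly on $\mathcal P_{s+1}$.*

No further moment can be dropped. For $s=2$ this is Theorem 3(b) with $k=2$. For $s=1$ it is the following remark.

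**Remark 1.** Theorem 3(b) also holds for the class of all centered laws satisfying (1), with unknown variance, if $2k$ is replaced by $3$. The law $P$ can be taken with variance one.

The table lists the exponents $\gamma$ for $\mathcal P_k^0$. Its last two rows are best possible when $M\ge M_0(k)$. Known skewness and kurtosis correspond to $k=4$.

| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| adjusted quantiles | 1/6 | 1/4 | 3/10 | 1/3 | 5/14 | 3/8 | 7/18 |
| both errors uniformly | 1/4 | 3/10 | 1/3 | 3/8 | 7/18 | 2/5 | 5/12 |
| second error law by law | 1/4 | 1/3 | 3/8 | 2/5 | 5/12 | 3/7 | 7/16 |

## 5 Proofs

We take $\mu=0$ and $n$ large. Then $n^{-1/2}\le u,v\le t\le n^{-1/r}$, so that $t^aA^b\to0$ for all fixed $a,b>0$.

Call a family of random variables $Y$, depending on $n$ and possibly on $P$, *regular* if $\operatorname{Var}Y\to1$, each absolute moment is bounded, and $|Y|\le A^b$ for a fixed $b$. These conditions, and the estimates below, are uniform in the family.

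Write $\lambda(Y,w)$ and $q(Y,w)$ for the functions (3) belonging to $Y$, and $E_\lambda$ for expectation under the conjugate law with density $e^{\lambda Y-K(\lambda)}$. A polynomial has *size* $\varepsilon$ if its degree is bounded and its coefficients are $O(\varepsilon)$. We always have $\varepsilon\le t^{1/4}$, so $Y+\eta(Y)$ is regular if $Y$ is regular and $\eta$ has size $\varepsilon$.

**Lemma 1.** *Let $Y$ be regular. On $|w|\le2t$, the functions $\lambda(Y,w)$ and $q(Y,w)$ are well defined, each of their derivatives is bounded, $\lambda(Y,w)\sim w$, and $\partial_wq(Y,w)\to1$. Moreover:*

*(a) If $\eta$ has size $\varepsilon$, then*
$$q(Y+\eta(Y),w)=q(Y,w)+E_{\lambda(Y,w)}\eta(Y)+O(t\varepsilon^2).$$

*(b) If $K(\lambda)=\lambda^2/2+f(\lambda)$ with $|f''|\le\omega\to0$ on $[-3t,3t]$, then for $w\ne0$*
$$\lambda(Y,w)=w+O(t\omega),\qquad q(Y,w)=w+f(w)/w+O(t\omega^2).$$

*Proof.* For $|\lambda|\le3t$ we have $e^{\lambda Y}\to1$ uniformly. Hence each derivative of $K$ is bounded there, and $K''\to1$. Equation (3) reads
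$$w=\lambda\Big\{2\int_0^1yK''(y\lambda)\,dy\Big\}^{1/2},$$
and the inverse function theorem gives the first assertions. For $w\ne0$, $q(Y,w)$ is the stationary value of $\lambda\mapsto(K(\lambda)+w^2/2)/\lambda$.

(a) Write $\eta=\varepsilon p$ and $Q(w,\tau)=q(Y+\tau p(Y),w)$ for $0\le\tau\le\varepsilon$. By the same argument, each partial derivative of $Q$ is bounded. Stationarity gives $\partial_\tau Q(w,0)=E_{\lambda(Y,w)}p(Y)$. Since $Q(0,\tau)=EY+\tau Ep(Y)$ is affine in $\tau$, we have $\partial_\tau^2Q=O(|w|)$. Now apply Taylor's formula in $\tau$.

(b) The displayed equation gives $\lambda=w(1+O(\omega))$. Further,
$$q=w+\frac{(\lambda-w)^2}{2\lambda}+\frac{f(\lambda)}\lambda,\qquad \Big(\frac{f(\lambda)}{\lambda}\Big)'=\int_0^1yf''(y\lambda)\,dy=O(\omega).\qquad\square$$

The next lemma uses Cramér's method of conjugate laws [3].

**Lemma 2.** *Let $\bar Y$ be the mean of $n$ independent copies of a regular $Y$, let $h=o(t)$, and put $\ell=\ln\{\Pr(\bar Y>q(Y,u)+h)/\alpha\}$. Then*

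1. *$|\ell|\le Cnt|h|+o(1)$;*
2. *$\ell\le-nuh/2+o(1)$ if $h\ge0$;*
3. *$\ell\ge nu|h|/2-o(1)$ if $-u/4\le h\le0$.*

*The same holds for $\ln\{\Pr(\bar Y\le q(Y,-v)-h)/\beta\}$, with $v$ in place of $u$.*

*Proof.* Let $0\le w\le2t$, $\lambda=\lambda(Y,w)$ and $y=\lambda\sqrt{nK''(\lambda)}\sim\sqrt n\,w$. If $Z$ is the standardized sum under the conjugate law, then
$$\Pr(\bar Y>q(Y,w))=e^{-nw^2/2}E_\lambda\big[e^{-yZ}1_{\{Z>0\}}\big].$$
The integrand has total variation at most $2$. By the Berry–Esseen theorem, the expectation is $e^{y^2/2}(1-\Phi(y))+O(n^{-1/2})$. The main term has exact order $1/(1+y)$, and it changes by a factor $1+o(1)$ when $y$ does. Since $(1+y)/\sqrt n\to0$,
$$\Pr(\bar Y>q(Y,w))\sim1-\Phi(\sqrt n\,w)$$
uniformly. The same holds with $\ge$ in place of $>$. Passing to $-Y$ and to complements extends both relations to $|w|\le2t$.

By Lemma 1, $q(Y,u)+h=q(Y,u+h')$ with $h'\sim h$. The three bounds follow because the derivative of $-\ln(1-\Phi(x))$ lies between $x$ and $1+|x|$. For the last assertion, use $-Y$. $\square$

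We apply this to $I(\eta,c)$, where $\eta$ has size $\varepsilon$. Let $P\in\mathcal P_k$, $\delta=\delta_s(P)$, $Y=[X]$ and $Y'=[X+\delta]-\delta$. Both variables are regular. By (1), each of their moments differs from that of $X$ by $O(n^{-N})$ for every $N$. Taylor's formula therefore shows that $q(Y,w)$ and $q(Y',w)$ both equal $q_s(w)+O(t^{r-1})$ for $|w|\le2t$.

Put $c_1=q(\psi(Y),u)$ and $c_2=q(\psi(Y'+\delta),-v)$. **Lemma 2 applies to $\ln e_1$ with $h=c-c_1$, and to $\ln e_2$ with $h=c_2-c$.** Lemma 1(a) and the definition of $\delta$ give
$$\begin{aligned}
c_1&=q(Y,u)+E_{\lambda(Y,u)}\eta(Y)+O(t\varepsilon^2),\\
c_2&=q(Y,u)+E_{\lambda(Y',-v)}\eta(Y'+\delta)+O(t\varepsilon^2+t^{r-1}).
\end{aligned}\tag{5}$$

**Lemma 3.** *Let $P\in\mathcal P_k^0$ and $\eta(x)=\sum_{j=1}^{2k-1}b_jH_j(x-u)$ with $b_j=O(\varepsilon)$. Put*
$$G(\lambda)=\sum_{j=k+1}^{4k}EH_j(X)\frac{\lambda^j}{j!},\qquad \Lambda_wp=\frac{p(u)}u+\sum_jb_jp^{(j)}(w).$$
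*Then*
$$c_1=u+\Lambda_uG+O(t\varepsilon^2+t^{2k-1}),\qquad c_2=u+\Lambda_{-v}G+O(t\varepsilon^2+t^{2k-1}+t^{r-1}).$$

*Proof.* Let $e^{f(\lambda)}=Ee^{\lambda Y-\lambda^2/2}$. Recall that $EH_j(X)=0$ for $1\le j\le k$. For $|\lambda|\le3t$ and $0\le j\le2k-1$, differentiation and Taylor's formula give
$$E\big[H_j(Y-\lambda)e^{\lambda Y-\lambda^2/2}\big]=(e^f)^{(j)}(\lambda)=(1+G)^{(j)}(\lambda)+O(t^{2k+2}). \tag{6}$$
Thus $f=O(t^{k+1})$ and $f''=O(t^{k-1})$. Also $f(u)=G(u)+O(u^{2k+2})$, since $u\ge n^{-1/2}$. The same statements hold for $Y'$. Lemma 1(b) now yields
$$q(Y,u)=u+G(u)/u+O(t^{2k-1}),$$
$$\lambda(Y,u)=u+O(t^k),\qquad\lambda(Y',-v)=-v+O(t^k),\qquad\delta=t+O(t^k+t^{r-1}).$$

In the expectations in (5), replace the last three quantities by $u$, $-v$ and $t$, and replace the normalizing factor $e^{f}$ by $1$. The error is $O(\varepsilon t^k)$, plus $O(t^{r-1})$ in $c_2$, and $\varepsilon t^k\le t\varepsilon^2+t^{2k-1}$. Since $H_j(Y'+t-u)=H_j(Y'+v)$, the assertion follows from (6) at $\lambda=u$ and $\lambda=-v$. $\square$

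*Proof of Theorem 1.* Suppose the rows of the matrix of (4) are dependent. Then there are $p_1,p_2$ in the span of $\lambda^{k+1},\dots,\lambda^{k+m}$, not both zero, with $p_1^{(j)}(u)=p_2^{(j)}(-v)$ for $k+1-m\le j\le k+m$. Hence
$$p_1^{(k+1-m)}(x+u)=p_2^{(k+1-m)}(x-v)\quad\text{for all }x.$$
This polynomial has degree at most $2m-1$, and it has $m$-fold zeros at the distinct points $-u$ and $v$. It therefore vanishes. This forces $p_1=p_2=0$, a contradiction.

The argument also covers $u=0$ or $v=0$, as long as $t>0$. By homogeneity, $b_j/t^{j-1}$ is thus a continuous function of $u/t\in[0,1]$. So $b_j=O(t^{j-1})$, and $\eta_k$ has size $\varepsilon=t^{k-m}$.

Since $3m\le k+1$ and $m\le k-1$, both $t\varepsilon^2$ and $t^{2k-1}$ are $O(t^{d_k-1})$. By (4), the terms of $G$ of degree less than $d_k$ contribute nothing to $\Lambda_uG$ and $\Lambda_{-v}G$. The other terms contribute $O(t^{d_k-1})$. By Lemma 3, $c_1$ and $c_2$ equal $u+O(t^{d_k-1}+t^{r-1})$. Lemma 2(1) and (2) complete the proof. $\square$

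All lower bounds come from one construction. It fits moments by exponential tilting, as in the theory of $I$-projections [4], and then applies the Neyman–Pearson lemma. For $k=1$, let $\mathcal P_1^0$ denote the class of Remark 1.

**Lemma 4.** *Let $k\ge1$, $k+2\le d\le2k+1$, $r>d$, $u\asymp v$ and $M\ge M_0(k)$. Let $F(\lambda)$ be a fixed homogeneous polynomial of degree $d$ in $(\lambda,t)$, divisible by $\lambda^{\max\{k+1,3\}}$. Assume that*

*(i) $F^{(j)}(-t)=O(t^{d/2})$ for $1\le j\le k$;*

*(ii) the quantity*
$$J=\frac1u\int_0^u\frac{(u-y)^k}{k!}\big\{F^{(k+1)}(y-t)-F^{(k+1)}(y)\big\}\,dy$$
*has constant sign, and $|J|\asymp t^{d-1}$.*

*Then there are $C>0$ and laws $P,\tilde P\in\mathcal P_k^0$, depending on $n$ and supported in a fixed compact interval, such that every confidence estimator satisfies*
$$\max\{e_1(\tilde P),e_2(P)\}\ge(1-o(1))e^{Cnt^d}.$$
*The law $P$ has variance one. It does not depend on $n$ if $F$ does not involve $t$.*

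*Proof. Step 1: the alternative.* The Gauss–Hermite rule with $2d+1$ nodes is a law with positive weights whose first $2d$ moments are standard Gaussian. The Vandermonde matrix of the nodes is invertible, so all nearby vectors of $2d$ moments are obtained by changing the weights.

Hence there is $a_0\in(0,1]$ with the following property. For $0<|a|\le a_0$, there is a law $P$ on these nodes, with weights bounded below, whose cumulant generating function is $\lambda^2/2+f(\lambda)$, where $f-aF$ has a zero of order $2d+1$ at $0$. The number $a$ will be fixed at the end of Step 3. All $O$-constants are independent of $a$, and we take $n$ so large that $t\le|a|$.

We have $f''=O(t^{d-2})$ on $[-3t,3t]$, and $2d-3\ge d$. Lemma 1(b) gives
$$\lambda(P,w)=w+O(t^{d-1}),\qquad q(P,w)=w+aF(w)/w+O(t^d).$$
Since $r>d$,
$$\delta:=\delta_s(P)=q(P,u)-q(P,-v)+O(t^d)=t+O(|a|t^{d-1}). \tag{7}$$
Let $R=P_\delta$. Then $q(R,-v)=q(P,u)+O(t^d)$.

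*Step 2: the null law.* Let $dS\propto e^{-tx}dR$. The cumulant generating function of $S$ is
$$(\delta-t)\lambda+\lambda^2/2+f(\lambda-t)-f(-t).$$
By (i) and (7), the first $k$ moments of $S$ differ from the standard Gaussian ones by $O(|a|t^{d/2})$.

Consider the first $k$ moments of the law proportional to $\exp\{\sum_{j=1}^k\theta_jx^j\}\,dS$ as a function of $\theta$. Its Jacobian at $0$ is the covariance matrix of $(x,\dots,x^k)$ under $S$. This matrix is uniformly positive definite, because $S$ has more than $k$ separated atoms with weights bounded below. The second derivatives are uniformly bounded near $0$.

The inverse function theorem thus provides a polynomial $\eta$ of degree at most $k$ and size $\varepsilon=|a|t^{d/2-1}$ such that the law
$$d\tilde P\propto e^{-t\eta(x)}dS\propto e^{-t\psi(x)}dR,\qquad\psi(x)=x+\eta(x), \tag{8}$$
has exactly the standard Gaussian moments up to order $k$. The supports lie in an interval depending only on $k$. So $P,\tilde P\in\mathcal P_k^0$ for a suitable $M_0(k)$.

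Let $\lambda^2/2+\tilde f(\lambda)$ be the cumulant generating function of $\tilde P$. Then $\tilde f$ has a zero of order $k+1$ at $0$, and for $|y|\le3t$
$$\tilde f^{(k+1)}(y)=f^{(k+1)}(y-t)+O(t\varepsilon)=aF^{(k+1)}(y-t)+O(t^{d-k-1/2}).$$
The last step uses $d\le2k+1$. It follows that $\tilde f''=O(t^{d-2})$. Lemma 1(b) and Taylor's formula with integral remainder give
$$\lambda(\tilde P,u)=u+O(t^{d-1}),\qquad q(\tilde P,u)-q(R,-v)=aJ+O(t^{d-1/2}). \tag{9}$$

*Step 3: the likelihood ratio statistic.* Let $c_1$ be $q(\psi,u)$ computed under $\tilde P$, and let $c_2$ be $q(\psi,-v)$ computed under $R$. Apply Lemma 1(a) to both.

The two conjugate laws that occur have $R$-densities proportional to
$$\exp\{(\lambda(\tilde P,u)-t)x-t\eta(x)\}\qquad\text{and}\qquad\exp\{\lambda(P,-v)x\}.$$
Both displayed coefficients of $x$ are $-v+O(t^{d-1})$. The expectations of $\eta$ under these two laws therefore differ by $O(t\varepsilon^2+\varepsilon t^{d-1})$. Since $t\varepsilon^2=a^2t^{d-1}$, (9) gives
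$$c_1-c_2=aJ+O(a^2t^{d-1})+o(t^{d-1}).$$
By (ii), we can fix a small $a$ with the sign of $J$ such that $c_1-c_2$ is positive and of exact order $t^{d-1}$.

*Step 4: conclusion.* By (8), rejecting when $n^{-1}\sum\psi(X_i)>(c_1+c_2)/2$ is a likelihood ratio test of $\tilde P$ against $R$. By Lemma 2(3) and $u\asymp v$, its error probabilities are at least $(1-o(1))\alpha e^{Cnt^d}$ and $(1-o(1))\beta e^{Cnt^d}$ for some $C>0$. By the Neyman–Pearson lemma, no test makes both error probabilities smaller. Apply this to the test that rejects when $0\notin I$. $\square$

*Proof of Theorem 2.* Take $d=d_k$, so that $k+2\le d\le2k$. Define $F$ by
$$F^{(k+1-m)}(\lambda)=\lambda^m(\lambda+t)^m,\qquad F^{(j)}(0)=0\quad\text{for }0\le j\le k-m .$$
It is homogeneous of degree $d$ and divisible by $\lambda^{k+1}$.

For $k+1-m\le j\le k$ we have $F^{(j)}(-t)=0$. For $j\le k-m$ we have $F^{(j)}(-t)=O(t^{2m+1})$, and $2m+1\ge d/2$ because $3m\ge k-1$. This proves (i).

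By Rodrigues' formula, $F^{(k+1)}(\lambda)=m!\,t^mL_m(1+2\lambda/t)$, where $L_m$ is the Legendre polynomial. Now $L_m\le1$ on $[-1,1]$, and $L_m(x)\ge x$ for $x\ge1$. Hence, for $0\le y\le u$,
$$F^{(k+1)}(y-t)-F^{(k+1)}(y)\le-2\,m!\,t^{m-1}y .$$
Thus $J\le-2\,m!\,t^{m-1}u^{k+1}/(k+2)!$, while $J=O(t^{d-1})$ by homogeneity. This proves (ii), and Lemma 4 applies. $\square$

*Proof of Corollary 1.* The condition is equivalent to $r\le d_k$, so it is sufficient by Theorem 1. If $r>d_k$, choose $u=v=n^{-1/(d_k+1/2)}$. Then (2) holds and $nt^{d_k}\to\infty$, and Theorem 2 applies. $\square$

*Proof of Theorem 3(b) and Remark 1.* Take $d=\max\{2k,3\}$ and $F=\lambda^d$. Condition (i) holds because $d-k\ge d/2$. With $\nu=d-k-1\ge1$, $J$ is a positive multiple of
$$\frac1u\int_0^u(u-y)^k\{(y-t)^\nu-y^\nu\}\,dy .$$
For odd $\nu$, the expression in braces is at most $-y^\nu$. For even $\nu$, it is at least $(u-y)^\nu-y^\nu$, and the displayed quantity is at least
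$$u^{d-1}\Big\{\frac1{k+\nu+1}-\frac{k!\,\nu!}{(k+\nu+1)!}\Big\}>0 .$$
In both cases (ii) holds, and Lemma 4 applies with $P$ independent of $n$. $\square$

*Proof of Theorem 3(a).* We intersect one main interval with finitely many auxiliary intervals whose non-covering probabilities are $o(\alpha)$.

Define $\eta^*(x)=\sum_{j=k+1}^{2k-1}b_jH_j(x-u)$ by $\Lambda_up=0$ for $p=\lambda^{k+1},\dots,\lambda^{2k-1}$. This system is triangular with nonzero diagonal, and $b_j$ is a constant multiple of $u^{j-1}$. From now on $\Lambda$ refers to these coefficients. For the main interval $I^*=I(\eta^*,u)$, Lemma 3 gives $c_1=u+O(t^{2k-1})$. Since $r\le2k$, its ratio $e_1$ tends to one uniformly.

For $1\le l\le k-1$ put
$$\zeta(x)=\sum_{i=0}^{k-1}\frac{(-u)^i}{i!}H_{k+i}(x-u),\qquad I_l^\pm=I\big(\eta^*\pm t^{l-3/4}\zeta,\ u+t^{2l-2/3}\big).$$
Taylor's formula gives $\sum_{i<k}(-u)^iG^{(k+i)}(w)/i!=G^{(k)}(w-u)+O(t^k)$, and $G^{(k)}(0)=0$. For $I_l^\pm$, Lemma 3 therefore yields, uniformly in $P$,
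$$\begin{aligned}
c_1&=u+O(t^{2l-1/2}),\\
c_2&=u+\Lambda_{-v}G\pm t^{l-3/4}G^{(k)}(-t)+O(t^{2l-1/2}+t^{r-1}).
\end{aligned}\tag{10}$$

Call $l$ *active* if $nut^{k+l-1}\ge t^{1/3}$. This does not depend on $P$ or on the data. Let $I$ be the intersection of $I^*$ with all $I_l^+$ and $I_l^-$ for active $l$. Since $2l\le k+l-1$, an active $l$ satisfies $nut^{2l-2/3}\ge t^{-1/3}\to\infty$. By (10) and Lemma 2(2), the ratios $e_1$ of $I_l^\pm$ then tend to zero uniformly. So $e_1\to1$ uniformly for $I$.

Now fix $P$. The ratio $e_2$ of $I$ is at most that of any interval in the intersection. If $G$ has no term of degree less than $2k$, then $\Lambda_{-v}G=O(t^{2k-1})$, and $e_2\to1$ for $I^*$. Otherwise let $k+l$, $1\le l\le k-1$, be the lowest degree in $G$. From $b_j=O(u^{j-1})$ we obtain
$$\Lambda_{-v}G=O(ut^{k+l-2}).$$

For those $n$ for which $l$ is not active, Lemmas 3 and 2(1) show that $I^*$ has $|\ln e_2|\le Cnut^{k+l-1}+o(1)=o(1)$.

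For the other $n$, use $|G^{(k)}(-t)|\sim C_Pt^l$ with $C_P>0$. With the appropriate sign in (10),
$$c_2-c=(C_P+o(1))\,t^{2l-3/4}+O(t^{r-1}).$$
This is $o(t)$ and at least $-Ct^{r-1}$. Parts 1 and 2 of Lemma 2 give $e_2\le1+o(1)$. $\square$

*Proof of Proposition 1.* We have $EH_i(X)=0$ for $1\le i<j$ and $EH_j(X)=\kappa_j$. Hence $EH_{j-1}'(X)=0$ and $E[XH_{j-1}(X)]=\kappa_j$. For $\lambda,y=O(t)$ it follows that
$$E_\lambda H_{j-1}(Y+y)=\lambda\kappa_j+O(t^2),$$
and likewise for $Y'$. For both variables, $\lambda(\cdot,w)$ and $q(\cdot,w)$ equal $w+O(t^2)$. So (5) gives
$$c_1=u-t^{1/2}u+O(t^2),\qquad c_2=u+t^{1/2}v+O(t^2).$$
Both $c-c_1$ and $c_2-c$ equal $t^{3/2}/2+O(t^2)>0$, and Lemma 2(2) applies. $\square$

*Proof of Proposition 2.* In both cases $\eta$ has size $t^{s+1}$, and $c=q_s(u)+E\eta(X)$. The two expectations in (5) differ from $E\eta(X)$ by $O(t^{s+2})$. Hence $c_1$ and $c_2$ equal $c+O(t^{r-1})$, and Lemma 2(1) applies. $\square$

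## References

1. Cai, Z., Li, X., Xu, L.: Berry–Esseen bounds and moderate deviations for Catoni-type robust estimation. arXiv:2602.12589 (2026)
2. Catoni, O.: Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Statist. **48**, 1148–1185 (2012)
3. Cramér, H.: Sur un nouveau théorème-limite de la théorie des probabilités. Actualités Sci. Indust. **736**, 5–23 (1938)
4. Csiszár, I.: $I$-divergence geometry of probability distributions and minimization problems. Ann. Probab. **3**, 146–158 (1975)
5. Ermakov, M.: The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. Electron. J. Statist. **6**, 2150–2184 (2012)
6. Hall, P.: On the relative performance of bootstrap and Edgeworth approximations of a distribution function. J. Multivariate Anal. **35**, 108–129 (1990)
7. Kitamura, Y.: Asymptotic optimality of empirical likelihood for testing moment restrictions. Econometrica **69**, 1661–1672 (2001)
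8. Linnik, Yu.V.: Limit theorems for sums of independent variables taking into account large deviations, I–III. Theory Probab. Appl. **6** (1961), **7** (1962)
9. van Parys, B.P.G., Zwart, B.: Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899 (2026)
10. Qin, J., Lawless, J.: Empirical likelihood and general estimating equations. Ann. Statist. **22**, 300–325 (1994)
11. Richter, W.-D.: Skewness-kurtosis adjusted confidence estimators and significance tests. arXiv:1504.02553 (2015)
12. Robinson, J., Skovgaard, I.M.: Bounds for probabilities of small relative errors for empirical saddlepoint and bootstrap tail approximations. Ann. Statist. **26**, 2369–2394 (1998)
13. Zabolotnii, S.: Moment-orthogonal quadratic-envelope e-processes for anytime-valid location inference. arXiv:2611.01637 (2026)
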